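# Orderings Amplify Cuts: On the hardness of beating 1/2 for the linear ordering problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random ordering of an $n$-vertex weighted directed graph puts half of the weight on forward edges, and the algorithm of Charikar, Makarychev and Makarychev approximates the best ordering to within $1/2+\Omega(1/\log n)$. Known hardness results concern the factor $1/2+\delta$ for constant $\delta$. We show that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$, no polynomial-time algorithm distinguishes graphs with optimum at least $1-\delta$ from graphs with optimum at most $1/2+\delta$, for
$$\delta=\exp\big(-(\ln\ln n)^{1/65}\big).$$
Under this assumption, the best achievable advantage over $1/2$ is therefore $\exp(-(\log\log n)^{\Theta(1)})$. The same hardness of beating a random ordering holds for every ordering constraint of fixed arity. The proof does not use unique games. Its main step is a repetition theorem that turns a multiplicative gap for a cut problem into a nearly extremal gap for orderings.

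## 1 Introduction

Semidefinite programming gives strong guarantees for cut problems, and a vertex ordering is a nested sequence of cuts. It is natural to ask how much of this success carries over to orderings. The basic test case is the linear ordering, or maximum acyclic subgraph, problem: order the vertices of a weighted directed graph so as to maximize the weight of the forward edges. We normalize the total weight to 1, so a random ordering has expected value $1/2$.

Newman and Vempala showed that the standard polyhedral relaxations have integrality gap 2 [NV01]. Newman then gave a semidefinite relaxation built from cuts, whose gap is at most 1.64 on the random graphs that defeat those relaxations [New04]. In the worst case, Charikar, Makarychev and Makarychev obtained the factor $1/2+\Omega(1/\log n)$ by semidefinite programming [CMM07].

On the negative side, NP-hardness was proved for factors above $14/15$ [AMW15] and then above $2/3$ [BK19]. Guruswami, Manokaran and Raghavendra showed that the Unique Games Conjecture rules out $1/2+\delta$ for every constant $\delta>0$ [GMR08]. This was extended to all ordering constraints in [GHMRC11], and a recent preprint proves the conjecture [OAI26a]. These theorems are stated for fixed $\delta$. They do not say how fast the advantage over $1/2$ must vanish. For example, they leave open the factor $1/2+1/\log\log n$.

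In this paper, we show that unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$, the advantage is at most $2\exp(-(\ln\ln n)^{1/65})$. This is smaller than every inverse power of $\log\log n$. It matches the advantage $\exp(-O(\log\log n))$ of [CMM07] up to the power of $\log\log n$ in the exponent. The limit applies to every relaxation that can be solved in polynomial time, including any such strengthening of Newman's.

We first relate cuts and orderings in the direction of hardness (Section 2). Suppose that in a cut problem a good solution pays $\varepsilon$, while in a bad instance every nontrivial cut pays $s\gg\varepsilon$. Repeating the problem $\ell$ times ought to give costs $\ell\varepsilon$ and $\ell s$. For parallel repetition this is false: the second cost can be as small as about $s\sqrt{\ell}$ [FKO07, Raz11]. We prove that an ordering cannot make this saving, apart from logarithmic factors. To gain at a random level of a lexicographic product, it must decide about the earlier coordinates almost without seeing the later ones.

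Second, we construct a suitable hard cut problem (Sections 3 and 4). To get gap $K$ we use Gaussian space of dimension only $\exp(\mathrm{polylog}\,K)$. This bound and the length of the product determine the rate in our theorem.

Edges at many scales come from [CMM07, GMR08]. Tests in Gaussian space go back to [FS02] and are used in reductions in [EM22]. Arbitrary constant gaps for cut and covering problems were obtained from Label Cover in [OAI26b]. We associate with those reductions the plan of attaching a Label Cover edge to every pair of positions and reading labels from a gradient, and claim no novelty for that plan. Lemma 5 is similar in spirit to the sensitivity lower bounds of [FY24]. We use none of these results as a black box.

## 2 From Cuts to Orderings

**Definition 1.** A *cut system* consists of a finite probability space $(V,\pi)$ and two distributions $U,A$ on $V\times V$, all of whose marginals are $\pi$, with $U$ symmetric. For $S\subseteq V$, let $U(S)$ and $A(S)$ be the probabilities that exactly one endpoint lies in $S$.

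- The system is *$(\varepsilon,\delta)$-ordered* if some $f:V\to\mathbb Z$ has $\Pr_U[f(a)\ne f(a')]\le\varepsilon$ and $\Pr_A[f(a)<f(a')]\ge1-\delta$.
- For $0<s\le1$, it is *$(s,\delta)$-rigid* if $A(S)\le\delta+U(S)/s$ for every $S\subseteq V$.

### 2.1 A Lexicographic Product

Fix integers $m\ge2$ and $\ell\ge3$. Put
$$h=\ln\ell,\quad Q=\ell^3,\quad \gamma=\frac1{6400h^5},\quad j^*=\lceil 2h/\gamma\rceil,\quad \Lambda=Q^{2j^*},\quad \Xi=h^7+\ln\ln(3|V|).$$
Thus $\ln\Lambda=O(h^7)$. The vertex set of the product is $V^\Lambda\times[\ell]$, and $n$ denotes its size. To *perturb* a string $x\in V^\Lambda$, replace each coordinate independently, with probability $\ell/\Lambda$, by a random $U$-neighbor. Then append a uniform tag from $[\ell]$.

We draw an $m$-tuple of vertices as follows.

1. Choose $i\in[\Lambda]$ uniformly, and a prefix from $\pi^{i-1}$.
2. Choose $a^1\sim\pi$, and then $a^2,\dots,a^m$ by successive steps of $A$.
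3. Form $m$ strings with this common prefix, with $i$th coordinates $a^1,\dots,a^m$, and with independent suffixes from $\pi^{\Lambda-i}$.
4. Perturb the strings independently.

For $m=2$ this is a weighted directed graph. Given an ordering of the vertices, the *pattern* of a tuple is the permutation that sorts it, with ties broken at random.

**Theorem 1.** *If the system is $(\varepsilon,\delta)$-ordered, then some ordering makes the tuple increasing with probability at least $1-m(\delta+\ell\varepsilon)$. If it is $(s,\delta)$-rigid, then under every ordering the pattern is within total variation distance*
$$O\big(m^2(\delta+\Xi/(\ell s))\big)$$
*of a uniform permutation.*

For the first assertion, sort lexicographically by $(f(x_1),\dots,f(x_\Lambda))$. A perturbation changes this string with probability at most $\ell\varepsilon$. The rest of the section proves the second assertion.

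### 2.2 Heavy Intervals

Fix an ordering, and identify its $c$th vertex with $[(c-1)/n,c/n)$. Draw $x\sim\pi^\Lambda$, perturb it, and let $Y$ be a uniform point in the interval of the resulting vertex. Let $\nu_t$ be the law of $Y$ given $x_1,\dots,x_t$. For $t>\Lambda$ put $\nu_t=\nu_\Lambda$.

A dyadic interval of length $2^{-d}$ has *depth* $d$. For such an interval $I$, let $\tau(I)$ be the first time $t\ge0$ with $\nu_t(I)\ge1/\ell$, or $\infty$ if there is none. Call $I$ *heavy* if $\tau(I)<\infty$. Since $\nu_t$ has density at most $n$, heavy intervals have depth at most $\log_2(n\ell)$. At each time and depth at most $\ell$ intervals have mass $1/\ell$ or more. So for each $x$ there are $e^{O(\Xi)}$ heavy intervals.

For $y\in[0,1)$, let $d_t(y)$ be the greatest depth of a dyadic interval $I\ni y$ with $\tau(I)\le t$. It is nondecreasing in $t$.

At *scale* $j\le j^*$, put $T=Q^{2j}$. Divide the times $1,\dots,\Lambda$ into consecutive *short blocks* of length $QT$ and *long blocks* of length $Q^2T$. For a time $i$, let $t_0$ be the time just before its short block, and let $t_1$ be the last time of its long block. Assign to $y$ the dyadic interval containing it whose depth is given by the following rule.

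- If $d_{t_0}(y)=d_{i-1}(y)$, the depth is $d_{i-1}(y)+1$.
- Otherwise, let $2^e$ be the largest power of two that has a multiple in $(d_{t_0}(y),d_{i-1}(y)]$. The depth is the least multiple of $2^e$ exceeding $d_{i-1}(y)$.

The functions $d_t$ with $t<i$ are constant on the interval of depth $d_{i-1}(y)+1$ containing $y$. Hence the assigned intervals form a partition $\mathcal P_{i,j}$ of $[0,1)$, determined by $x_1,\dots,x_{i-1}$. Increasing $j$ can only decrease $t_0$, so it refines the partition.

Call $y$ *active at $i$* if the second case of the rule applies at scale 0. It then applies at every scale. Activity is constant on every part of every $\mathcal P_{i,j}$.

**Lemma 1.** *Fix $x$, $y$ and $j<j^*$, and let $I_i$ be the part of $\mathcal P_{i,j}$ containing $y$. Then $I_i$ takes $O(\Xi)$ values in each short block. For all but an $O(\Xi/Q)$ fraction of the times $i$, we have $\tau(I_i)\ge i+T$ and, if $y$ is active at $i$, also $\tau(I_i)\le t_1$.*

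*Proof.* There are $O(\Xi)$ possible exponents $e$. By maximality, the multiple $c$ of $2^e$ in the rule is unique. So $c$ is the first multiple above $d_{t_0}(y)$, and $I_i$ has depth $c+2^e$. Within a short block, $e$ therefore determines $I_i$. This proves the first claim.

We always have $\tau(I_i)\ge i$. Each of the $O(\Xi)$ parts in a short block thus accounts for at most $T$ times with $\tau(I_i)<i+T$.

Finally, suppose that $y$ is active at $i$ and $\tau(I_i)>t_1$. Then $c$ is the largest multiple of $2^e$ not exceeding $d_{t_1}(y)$, and $d_t(y)$ reached $c$ during the short block of $i$. Within a long block, each $e$ allows only one such short block. There are $Q$ short blocks in a long block. □

### 2.3 Large Changes and Small Changes

Choose $i$ uniformly. Obtain $x'$ from $x$ by replacing $x_i$ with a random $U$-neighbor $x_i'$, and let $\nu'_t$ be the measure $\nu_t$ computed for $x'$. Let $P$ and $P'$ be the laws of $(i,x,x_i',Y)$ when $Y$ is drawn from $\nu_\Lambda$ and from $\nu'_\Lambda$ respectively. Put $\bar P=(P+P')/2$, with expectation $\bar{\mathbb E}$.

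At a given scale $j$, let $I$ be the part of $\mathcal P_{i,j}$ containing $Y$. For $t\ge i$ define
$$X_t=\frac{\nu_t(I)-\nu'_t(I)}{\nu_t(I)+\nu'_t(I)}\cdot\mathbf 1[Y\text{ is active at }i],\qquad X=X_{i+T}.$$
We use three facts.

- Let $b=\pm1$ record which of $P,P'$ was used. Then $X_t$ is the conditional expectation of $b\,\mathbf 1[\text{active}]$ given $(i,x_{\le t},x_i',I)$. In particular it is a martingale under $\bar P$.
- On active outcomes, the densities of $P$ and $P'$ relative to $\bar P$, restricted to these data, are $1+X_t$ and $1-X_t$.
- Exchanging $x_i$ and $x'_i$ preserves $\bar P$, the partition and activity, and negates $X_t$.

Set $p=1+1/h$ and $\mathcal E_j=\bar{\mathbb E}|X|^p$. By Jensen's inequality, $\mathcal E_0\le\mathcal E_1\le\dots\le\mathcal E_{j^*}\le1$.

**Lemma 2.** *At every scale $j<j^*$, we have $\bar P[|X|>1/2]=O(\Xi/\ell)$.*

*Proof.* Let $J$ be the deepest interval containing $Y$ that is heavy for $x$. Given $x$, its entropy is $O(\Xi)$. Let $\eta_i$ record whether the perturbation replaces coordinate $i$, and by what. These variables are independent given $x$, so their mutual informations with $J$, conditional on $x$, sum to $O(\Xi)$.

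A replacement has probability $\ell/\Lambda$. Averaging over $i,x,x'_i$, we get
$$\mathbb E\;\mathrm{KL}\big(\mathrm{law}(J\mid x,\eta_i=x_i')\,\big\|\,\mathrm{law}(J\mid x)\big)=O(\Xi/\ell).$$
The law of $Y$ given $x$ and $\eta_i=x_i'$ is within total variation $\ell/\Lambda\le1/\ell$ of $\nu'_\Lambda$. Thus the squared Hellinger distance between the laws of $(i,x,x_i',J)$ under $P$ and $P'$ is $O(\Xi/\ell)$. Consequently, for every event $F$ determined by these data,
$$\sqrt{P(F)}\le\sqrt{P'(F)}+O\big(\sqrt{\Xi/\ell}\big).$$

Take $F=\{X>1/2\text{ and }I\text{ is heavy for }x\}$. The part $I$ is heavy exactly when $J$ lies inside a part of $\mathcal P_{i,j}$, and then $J$ determines $I$. So $F$ is such an event.

Write $z=\bar P[X>1/2]$. The density formulas and Lemma 1 give $P(F)\ge\frac32z-O(\Xi/Q)$ and $P'(F)\le\frac12z$. Hence $z=O(\Xi/\ell)$. The case $X<-1/2$ is symmetric. □

Small changes are the source of the loss in parallel repetition. The next lemma excludes them. If many coordinates could each raise the mass of $I$ by a small, predictable factor, then together they would raise it by a large factor. But the mass of a heavy interval only has room to grow from $1/\ell$ to 1.

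**Lemma 3.** *If $j<j^*$ and $\mathcal E_{j+1}\le(1+\gamma)\mathcal E_j$, then at scale $j$,*
$$\bar{\mathbb E}\big[|X|^p\,;\,|X|\le1/2\big]\le\tfrac12\mathcal E_j+O(\Xi/\ell).$$

*Proof.* Let $H=Q^2T$ and $\Delta=\max_{i+T\le t\le i+H}|X_t-X|$. Norms in this proof are taken under $\bar P$.

*Step 1: the martingale has nearly converged.* For $1<p\le2$, the inequality of [BCL94] states that
$$\|a+b\|_p^2+\|a-b\|_p^2\ge2\|a\|_p^2+2(p-1)\|b\|_p^2.$$
Apply it with $a+b=X_{i+H}$ and $a-b=X$. Jensen's inequality gives $\|a\|_p\ge\|X\|_p$ and $\|X_{i+H}\|_p^p\le\mathcal E_{j+1}$. It follows that $\|X_{i+H}-X\|_p^2\le6\gamma h\|X\|_p^2$. Doob's maximal inequality now gives $\|\Delta\|_p\le5h^{3/2}\sqrt\gamma\,\|X\|_p$.

Put $\phi=\mathrm{sign}(X)|X|^{p-1}\mathbf 1[|X|\le1/2]$. By Hölder's inequality and the choice of $\gamma$,
$$8h\,\bar{\mathbb E}[|\phi|\Delta]\le\tfrac12\mathcal E_j.\tag{1}$$

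*Step 2: an orthogonality relation.* Put $Z=\phi/(1+X)$, taken to be 0 when $\phi=0$. Thus $|Z|\le2$. Draw neighbors $x'_i$ for all $i$ independently. For a fixed dyadic interval $I$, let $Z_{i,I}$ be the value of $Z$ at time $i$ and part $I$, or 0 if $I\notin\mathcal P_{i,j}$.

The variable $Z_{i,I}$ depends only on the pairs $(x_t,x'_t)$ with $t\le i+T$. Given the pairs before time $i$ and the event $Y\in I$, its mean under $P$ is proportional to the conditional mean of
$$\nu_{i+T}(I)Z_{i,I}=\tfrac12\big(\nu_{i+T}(I)+\nu'_{i+T}(I)\big)\phi.$$
This mean is zero, by exchanging $x_i$ and $x_i'$. So, conditional on $Y\in I$, the variables $Z_{i,I}$ and $Z_{i',I}$ are orthogonal whenever $|i-i'|>T$. Writing $B$ for a short block,
$$\sum_{B,I}\mathbb E\Big[\mathbf 1_{Y\in I}\Big(\sum_{i\in B}Z_{i,I}\Big)^2\Big]\le4(2T+1)\Lambda.$$
By Lemma 1, only $O(\Xi\Lambda/(QT))$ pairs $(B,I)$ contribute for any one outcome. By Cauchy–Schwarz, every $\kappa^\circ\in[0,1]$ that depends only on $x$, $I$ and the short block of $i$ therefore satisfies
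$$|\mathbb E_P[\kappa^\circ Z]|=O\big(\sqrt{\Xi/Q}\big).\tag{2}$$

*Step 3: the test function.* Let $\psi(u)=\max\{0,\ln(u\ell)\}/h$ for $u\in[0,1]$, and take $\kappa^\circ=\psi(\max_{t\le t_1}\nu_t(I))$. Also put
$$M=\max_{i+T\le t\le t_1}\nu_t(I),\qquad\kappa=\psi(M),$$
with $M=0$ if the range is empty. Define $M'$ and $\kappa'$ in the same way from $\nu'$.

We have $\kappa=\kappa^\circ$ whenever $\tau(I)\ge i+T$. By Lemma 1, replacing $\kappa^\circ$ with $\kappa$ in (2) costs $O(\Xi/Q)$. Next,
$$\mathbb E_P[\kappa Z]=\bar{\mathbb E}\Big[\kappa\phi\,\frac{1+X_{i+H}}{1+X}\Big],$$
which is within $2\bar{\mathbb E}[|\phi|\Delta]$ of $\bar{\mathbb E}[\kappa\phi]$. By symmetry, $\bar{\mathbb E}[\kappa\phi]=\frac12\bar{\mathbb E}[(\kappa-\kappa')\phi]$. Thus
$$\tfrac h2\,\bar{\mathbb E}[(\kappa-\kappa')\phi]\le2h\,\bar{\mathbb E}[|\phi|\Delta]+O(\Xi/\ell).\tag{3}$$

Let $F$ be the event that $Y$ is active, $|X|\le1/2$, $\Delta\le1/4$ and $\min(M,M')<1/\ell$. Under the first three conditions, the densities $1\pm X_{i+H}$ are at least $1/4$. Lemma 1 and symmetry therefore give $\bar P(F)=O(\Xi/Q)$. We claim that, pointwise,
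$$|X|^p\mathbf 1[|X|\le1/2]\le\tfrac h2(\kappa-\kappa')\phi+6h|\phi|\Delta+2h\mathbf 1_F.\tag{4}$$
This is immediate if $\phi=0$, if $\Delta>1/4$, or if $F$ occurs. In the remaining case $h(\kappa-\kappa')=\ln(M/M')$. Throughout the range of the maxima,
$$\ln\frac{\nu_t(I)}{\nu'_t(I)}=\ln\frac{1+X_t}{1-X_t}$$
is within $5\Delta$ of $\ln\frac{1+X}{1-X}$. Hence so is $\ln(M/M')$. This gives $\phi\ln(M/M')\ge2|X|^p-5|\phi|\Delta$, which proves (4).

Take expectations in (4), and use (3) and (1). □

Write $\mathrm{TV}_i$ for total variation distance on the partition $\mathcal P_{i,0}$.

**Lemma 4.** *Averaged over $i$, $x$ and $x_i'$, we have $\mathbb E\,\mathrm{TV}_i(\nu_i,\nu'_i)=O(\Xi/\ell)$.*

*Proof.* If the hypothesis of Lemma 3 fails at every scale, then $\mathcal E_0\le(1+\gamma)^{-j^*}\le1/\ell$. Otherwise Lemmas 2 and 3 give $\mathcal E_0\le\mathcal E_j=O(\Xi/\ell)$. The active parts contribute
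$$\bar{\mathbb E}|X_i|\le\mathcal E_0^{1/p}=O(\Xi/\ell),$$
where $X_i$ is taken at scale 0 and we used $\ell^{1-1/p}\le e$.

In a short block of scale 0, all inactive parts belong to the single partition $\mathcal P_{t_0+1,0}$, which has $e^{O(\Xi)}$ parts. On that partition, the chain rule bounds the sum of $\mathbb E\,\mathrm{KL}(\nu_i\|\nu_{i-1})$ over the $Q$ times of the block by $O(\Xi)$. The same holds for $\nu_i'$. By Pinsker's inequality, the inactive parts contribute $O(\sqrt{\Xi/Q})$. □

**Proof of Theorem 1:** Fix $i$ and the prefix, and let $\nu^a$ denote $\nu_i$ when $x_i=a$. By correlated sampling [KT02], we can jointly assign to each $a\in V$ a part of $\mathcal P_{i,0}$ with law $\nu^a$, so that any $a,a'$ receive different parts with probability between $\mathrm{TV}_i(\nu^a,\nu^{a'})$ and twice that amount.

Color the parts with two colors at random, and apply rigidity to the resulting cut of $V$. This gives
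$$\tfrac12\,\mathbb E_A\mathrm{TV}_i(\nu^a,\nu^{a'})\le\delta+s^{-1}\,\mathbb E_U\mathrm{TV}_i(\nu^a,\nu^{a'}).$$
By Lemma 4, the right side averages to $O(\delta+\Xi/(\ell s))$.

Given $a^1,\dots,a^m$, the positions of the tuple are independent with laws $\nu^{a^1},\dots,\nu^{a^m}$. Compare them with $m$ independent samples from $\nu^{a^1}$, whose pattern is uniform. The two lists of parts can be coupled to agree except with average probability $O(m^2(\delta+\Xi/(\ell s)))$.

When the parts are distinct, they determine the pattern. Two samples from $\nu^{a^1}$ share a part with average probability $\mathbb E_P\,\nu_i(I)$. By Lemma 1 at scale 0, this is at most $1/\ell+O(\Xi/Q)$. □

## 3 Slowly Changing Formulas

We now construct hard cut systems. Symbols that were local to the proofs of Section 2 will be reused. Boolean values are $\pm1$. We need two standard results.

**Label Cover [ALMSS98, Raz98].** Given a 3SAT formula of size $N$ and $L\ge2$, one can construct in time $N^{O(\log L)}$ a two-prover game with alphabet size $L^{O(1)}$. Its value is 1 if the formula is satisfiable, and at most $1/L$ otherwise.

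**Assignment testers [BGHSV06, Din07].** There are a constant $\alpha>0$ and a polynomial-time map from circuits to 3CNF formulas, on the inputs of the circuit and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $\theta$ from all accepted inputs, then every extension violates at least an $\alpha\theta$ fraction of the clauses.

### 3.1 Windows

**Lemma 5.** *There is a constant $c_0>0$ such that, given a 3SAT formula of size $N$ and $L\ge2$, one can construct in time $N^{O(L^2\log L)}$:*

- *a distribution on "windows" $w$, and a symmetric coupling $(w,w')$ of it with itself;*
- *a distribution $p$ on $[M]$, where $M\ge L$ and every $p_j\ge L^{-O(1)}$;*
- *for each $w$, a distribution on 3-clauses over $z_1,\dots,z_M$. The law of the triple of variables does not depend on $w$, and each of its marginals is at most $6p$.*

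*Let $\mathrm{dist}$ be Hamming distance weighted by $p$. If the formula is satisfiable, there are assignments $\sigma_w$ that satisfy all clauses of $w$, with $\mathrm{dist}(\sigma_w,\sigma_{w'})\le2/L$ always. If it is unsatisfiable, then for any assignments $(\sigma_w)$, the probability over $w$ that both of the following hold is at most $2/L$:*
$$\sigma_w\text{ violates clause mass at most }c_0,\qquad\mathbb E_{w'\mid w}\,\mathrm{dist}(\sigma_w,\sigma_{w'})\le c_0.\tag{5}$$

*Proof.* A window contains an independent edge of the game for each ordered pair $(a,b)$ of distinct *positions* in $[L]$. Position $a$ holds the first question of that edge, and position $b$ holds the second. To obtain $w'$, choose a uniform position and resample all its edges, conditional on the questions held by the other positions.

Fix a systematic binary linear code of constant relative distance and length $L^{O(1)}$. Each position has a block of variables meant to encode the answers to all its questions. Each pair $(a,b)$ has a block of the same length meant to encode the table of its constraint.

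For each pair, apply an assignment tester to the circuit that checks that these three blocks are codewords and that the two relevant answers satisfy the table. Use separate auxiliary variables for each pair. These circuits do not depend on $w$.

To draw a clause, first choose a uniform pair. With equal probabilities, take a uniform clause of its tester, or a uniform unit clause fixing a bit of its table block to the value prescribed by $w$. Pad short clauses by repeating literals. Let $p$ be the equal mixture of a uniform variable from the position blocks and a uniform slot of a random clause. Discard unused variables.

In the satisfiable case, encode a perfect strategy. Choose each pair's auxiliary variables as a function of its three blocks. Resampling $a$ then changes only the variables of $a$ and of the pairs containing $a$. Their weight is at most $2/L$.

In the unsatisfiable case, the provers play as follows. Using shared randomness, they choose $(a,b)$ and all the other edges, and regard their own questions as edge $(a,b)$ of a window $w$. The first prover can resample position $b$ without knowing the second question. She decodes block $a$ in the assignment of the resulting window to the nearest codeword, and answers accordingly. The second prover resamples $a$ and decodes block $b$.

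Suppose that $w$ satisfies (5) and that $c_0$ is small enough. For at least $9/10$ of the pairs, the three blocks in $\sigma_w$ are each within a quarter of the code distance of an accepted triple, and that triple has the correct table. By Markov's inequality, each prover's block differs from its counterpart in $\sigma_w$ by less than a quarter of the code distance with probability at least $9/10$. So the provers win with probability more than $1/2$, given $w$. The value of the game is at most $1/L$, and the claim follows. □

### 3.2 Vector Assignments

A *vector assignment* is a family $v=(v_0,v_1,\dots,v_M)$ in a Hilbert space, with norm
$$|v|^2=\tfrac12|v_0|^2+\tfrac12\mathbb E_{j\sim p}|v_j|^2.$$
For an affine function $\xi=\xi_0+\sum_j\xi_jz_j$, put $v(\xi)=\xi_0v_0+\sum_j\xi_jv_j$.

Let $\sigma(v)_j$ be the sign of $\langle v_j,v_0\rangle$, with zero counted as positive. Fix a sufficiently small constant $c>0$. Call $v$ *decodable for $w$* if $\sigma(v)$ violates clause mass at most $c$ in $w$, and
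$$\mathbb E_j|v_j-\sigma(v)_jv_0|^2\le c|v|^2.$$
In that case $|v_0|\ge(1-\sqrt c)|v|$. For a family $(v_w)$ of vector assignments in a common space, define
$$R(v)=\big(\mathbb E|v_w-v_{w'}|^2\big)^{1/2}+L^{-1/2}\big(\mathbb E|v_w|^2\big)^{1/2}.$$

**Lemma 6.** *If the formula is unsatisfiable, then $\mathbb E\big[\,|v_w|\,;\,v_w\text{ decodable for }w\big]=O(R(v))$.*

*Proof.* Windows with $\mathbb E_{w'\mid w}|v_w-v_{w'}|^2>c|v_w|^2$ contribute $O(R(v))$. Consider any other window with $v_w$ nonzero and decodable, and rescale so that $|v_w|=1$.

Except with probability $O(c)$ over $w'$ and $j$, the three vectors
$$v_{w,j}-\sigma(v_w)_jv_{w,0},\qquad v_{w,j}-v_{w',j},\qquad v_{w,0}-v_{w',0}$$
have norm at most $1/10$. When they do, $\sigma(v_{w'})_j=\sigma(v_w)_j$. So for small $c$, the assignments $\sigma(v_w)$ satisfy (5) at this window. Such windows have probability at most $2/L$. Apply Cauchy–Schwarz. □

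Let $S=\lceil\log_2(2/\min_jp_j)\rceil=\Theta(\log L)$ and $\lambda=(2S)^{-1/2}$. A *probe* for $w$ is a random affine function $\xi$ of one of three equally likely types.

1. The variable $z_j$, with $j\sim p$.
2. The function $(y_1+y_2+y_3-1)/2$, where $y_1,y_2,y_3$ are the literals of a random clause of $w$. It lies in $[-1,1]$ if the clause is satisfied, and equals $-2$ otherwise.
3. The sum $\lambda2^{-e/2}\sum_{a=1}^{2^e}\pm z_{j_a}$, with $e$ uniform in $\{0,\dots,S\}$, independent indices $j_a\sim p$, and independent uniform signs.

Put $\mathsf n(\xi)=\frac12(|v(1+\xi)|+|v(1-\xi)|)$. This is at least $|v_0|$ and at least $|v(\xi)|$.

**Lemma 7.** *There is a constant $\beta\in(0,1)$ such that, if $v$ is not decodable for $w$, then $\mathsf n(\xi)\ge(1+\beta)|v|$ with probability at least $\beta/S^3$.*

*Proof.* Let $|v|=1$, and suppose that the probability is less than $\theta=\beta/S^3$. Then $|v_0|\le1+\beta$. We show that $v$ is decodable when $\beta$ is small.

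Let $f_e=\Pr_j[|v_j|\ge2^{1+e/2}/\lambda]$. If a probe of type 3 with exponent $e$ contains such an index, then $|v(\xi)|\ge2$ for at least half of the choices of signs. Hence $1-(1-f_e)^{2^e}\le6(S+1)\theta$, and so $2^ef_e=O(S\theta)$. Since $|v_j|^2\le2^S$ for all $j$,
$$\mathbb E_j\big[|v_j|^2\,;\,|v_j|\ge2/\lambda\big]\le\sum_{e=0}^S8\lambda^{-2}2^ef_e=O(\beta).$$
Call $j$ *bad* if $\mathsf n(z_j)\ge1+\beta$. Bad indices have weight at most $3\theta$. Splitting at $|v_j|=2/\lambda$ gives
$$\mathbb E_j\big[|v_0|^2+|v_j|^2\,;\,j\text{ bad}\big]=O(\beta).$$

Let $a=|v_0+v_j|$ and $b=|v_0-v_j|$, so that $|v_j-\sigma(v)_jv_0|=\min(a,b)$. We always have $\min(a,b)^2\le|v_0|^2+|v_j|^2$. If $j$ is not bad, the parallelogram law gives
$$\min(a,b)^2\le ab\le2(1+\beta)^2-|v_0|^2-|v_j|^2.$$
Since $\mathbb E_j[|v_0|^2+|v_j|^2]=2$, we obtain $\mathbb E_j|v_j-\sigma(v)_jv_0|^2=O(\beta)$. In particular $|v_0|\ge1-O(\sqrt\beta)$.

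For a probe of type 2, the bound on the marginals now gives $\mathbb E|v(\xi)-\xi(\sigma(v))v_0|^2=O(\beta)$. A violated clause for which this error has norm at most $1/2$ satisfies $\mathsf n(\xi)\ge2|v_0|-1/2\ge1+\beta$. Thus the violated mass is $O(\beta)$. □

### 3.3 Products of Probes

Let $D=\lceil(S^3/\beta)\ln(4/\beta)\rceil$ and let $r\ge1$. Consider formal polynomials in $r$ blocks $z^1,\dots,z^r$ of $M$ variables each, of degree at most $D$ in each block.

Call a monomial *main* if it has degree at most 1 in each block. Give a main monomial $z^\alpha$ a weight $\omega_\alpha>0$, where $\omega_\alpha^2$ is the product over the blocks of $1/2$ for a constant factor and $p_j/2$ for a factor $z_j$. For a linear map $\mu$ from polynomials to $\mathbb R^2$, put
$$|\mu|^2=\sum_{\alpha\text{ main}}\omega_\alpha^2|\mu(z^\alpha)|^2.$$
We define $R(\mu)$ for a family $(\mu_w)$ using this seminorm.

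A *test polynomial* for $w$ is the Riesz product
$$\Pi=\prod_{t=1}^r\prod_{i=1}^D\big(1+\epsilon_{ti}\,\xi_{ti}(z^t)\big),$$
with independent probes $\xi_{ti}$ and independent uniform signs $\epsilon_{ti}$.

Suppose that $\sigma$ satisfies all clauses of $w$. Probes of types 1 and 2 then lie in $[-1,1]$. For type 3, Hoeffding's inequality gives $\mathbb E\max(1,|\xi(\sigma)|)\le1+e^{-S}$. Thus, if $rD\le L$,
$$\mathbb E\,|\Pi(\sigma,\dots,\sigma)|\le(1+e^{-S})^{rD}=O(1).\tag{6}$$

**Lemma 8.** *There is a constant $C$ such that, if the formula is unsatisfiable, every family $(\mu_w)$ satisfies*
$$\mathbb E|\mu_w|\le(1+\beta/2)^{-r}\,\mathbb E|\mu_w(\Pi)|+(CD)^rR(\mu).$$

*Proof.* Fix $w$. Given affine functions $u_1,\dots,u_t$, consider the map $q\mapsto\mu_w(u_1(z^1)\cdots u_t(z^t)\,q)$ on main monomials $q$ in the remaining blocks. Call it $v^t$, and give it the corresponding weighted norm. For $t<r$, it is a vector assignment in block $t+1$ with that same norm, and $v^{t+1}=v^t(u_{t+1})$.

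Draw the probes and signs of $\Pi$, and start with $v^0$. At stage $t<r$, stop if $v^t$ is decodable. Otherwise find the first $i$ with $\mathsf n(\xi_{t+1,i})\ge(1+\beta)|v^t|$, stopping if there is none. Then set $u_{t+1}=1+\epsilon_{t+1,i}\,\xi_{t+1,i}$.

Let $Y_t=|v^t|$ if stage $t$ is reached, and 0 otherwise. Put $e_t=\mathbb E[Y_t\,;\,v^t\text{ decodable}]$. By Lemma 7, a suitable $i$ exists with probability at least $1-\beta/4$. The choice of $i$ does not look at the signs in row $t+1$. Therefore
$$\mathbb EY_{t+1}\ge(1+\beta/2)(\mathbb EY_t-e_t).$$
If stage $r$ is reached, then given all the probes and the $r$ signs that were used, the mean of $\Pi$ is $u_1\cdots u_r$. So $\mathbb EY_r\le\mathbb E|\mu_w(\Pi)|$, and
$$|\mu_w|\le(1+\beta/2)^{-r}\,\mathbb E|\mu_w(\Pi)|+\sum_{t<r}e_t.\tag{7}$$

To bound $e_t$, sum over the $D^t$ possible sequences of indices. For each fixed sequence, the functions $u_1,\dots,u_t$ are independent. Next, replace the signs of the literals in probes of type 2 by uniform signs. This costs a factor of at most $8^t$ and makes the law of $u_1,\dots,u_t$ independent of $w$.

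Under this new law, $\mathbb E|v(u)|^2\le C_1^2|v|^2$ for every vector assignment $v$ and an absolute constant $C_1$. For type 3 this follows from orthogonality of the signs, and for the other types from the marginals. Apply Lemma 6 to the family $(v^t_w)$ for each fixed $u_1,\dots,u_t$, and average. We get
$$\mathbb E_w\,e_t\le O\big((8C_1D)^tR(\mu)\big).$$
Substitute this into (7). □

## 4 A Hard Cut System

We can now prove the main theorem.

**Theorem 2.** *Fix $m\ge2$. There is a deterministic algorithm, running in time $\exp((\ln N)^{1+o(1)})$, that maps each 3SAT formula of sufficiently large size $N$ to a distribution on $m$-tuples of distinct vertices from a set of size $n$. With $\delta=\exp(-(\ln\ln n)^{1/65})$:*

- *if the formula is satisfiable, some ordering makes the tuple increasing with probability at least $1-\delta$;*
- *if it is unsatisfiable, under every ordering the pattern is within total variation distance $\delta$ of uniform.*

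For $m=2$, the optimum of the linear ordering instance is at least $1-\delta$ in the first case and at most $1/2+\delta$ in the second. A polynomial-time $(1/2+2\delta)$-approximation would therefore put NP in $\mathrm{DTIME}(N^{O(\log N)})$.

For any nonempty set of allowed patterns of arity $m$, permute the tuples so that the increasing pattern becomes an allowed one. It is then equally hard to distinguish value $1-\delta$ from value at most $\delta$ above that of a random ordering.

**Lemma 9.** *Let $k$ be a sufficiently large multiple of 4, and let $K=2^k$. There is a power of two $\eta=2^{-\Theta(k^9)}$ such that each 3SAT formula of size $N$ yields a cut system with $\ln|V|\le2^{O(k^9)}\ln N$ and the following properties. If the formula is satisfiable, the system is $(O(\sqrt K\,\eta),O(1/\sqrt K))$-ordered. Otherwise it is $(K\eta,O(1/K))$-rigid.*

*Proof.* Use Section 3 with $L=2^{k^2}$, so that $D=O(k^6)$. Choose $r=O(k)$ with $(1+\beta/2)^{-r}\le K^{-2}$. The number of monomials is $d=2^{O(k^9)}$. Give each monomial that is not main the weight $\omega_\alpha=(Ld)^{-1/2}$.

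For a test polynomial $\Pi$, let $u=(\Pi_\alpha/\omega_\alpha)_\alpha\in\mathbb R^d$. It is nonzero, since each factor of $\Pi$ has a nonzero constant term. Choose a power of two $\Gamma=2^{\Theta(k^9)}$ with $\Gamma\ge L$ that bounds $|u|$ for all test polynomials. Put
$$\rho=K^{-2},\qquad\eta=\rho^2/\Gamma^2,\qquad q=\sqrt K.$$

*The system.* We first use a continuous space. A point is a pair $(w,g)$, where $w$ is a window and $g\in\mathbb C^d$ has independent standard normal real and imaginary parts. A step of $A$ multiplies $g$ by $e^{2\pi i/q}$. A step of $U$ makes one of the following moves, or otherwise stays put. Each $\zeta$ is a fresh Gaussian of the same kind as $g$, of the appropriate dimension.

- **(a)** With probability $1/4$, draw a test polynomial for $w$, with vector $u$. Replace the coordinate $y$ of $g$ along $u/|u|$ by $\sqrt{1-\eta^2|u|^2}\,y+\eta|u|\zeta$.
- **(b)** With probability $\eta/(4\rho)$, replace $g$ by $\sqrt{1-\rho^2}\,g+\rho\zeta$.
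- **(c)** With probability $\eta L^{1/3}/4$, replace $w$ by $w'$.
- **(d)** With probability $\eta L^{1/3}/4$, resample the coordinates of $g$ that are not main.

All these moves are symmetric and preserve the measure.

*The satisfiable case.* Let $\Phi_w\in\mathbb R^d$ have as its $\alpha$th coordinate $\omega_\alpha$ times the value of $z^\alpha$ at $(\sigma_w,\dots,\sigma_w)$. Its squared norm is independent of $w$ and lies in $[1,1+1/L]$.

Divide $\mathbb C$ into $q$ equal sectors, numbered counterclockwise. Let $f(w,g)$ be the number of the sector containing $\sum_\alpha g_\alpha\Phi_{w,\alpha}$. A step of $A$ increases $f$ except with probability $1/q$.

Condition on the windows and on the test polynomial. Each move then produces two complex Gaussians with a real correlation $1-\kappa$. A fixed line through the origin separates them with probability $O(\sqrt\kappa)$, so $f$ changes with probability $O(q\sqrt\kappa)$. The four moves have the following bounds.

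- In (a), $\kappa\le\eta^2\langle\Phi_w,u\rangle^2=\eta^2\,\Pi(\sigma_w,\dots,\sigma_w)^2$.
- In (b), $\kappa\le\rho^2$.
- In (c), $\kappa=O(r/L)$, because the main coordinates contribute $(1-\mathrm{dist}(\sigma_w,\sigma_{w'}))^r$ to $\langle\Phi_w,\Phi_{w'}\rangle$.
- In (d), $\kappa\le1/L$.

Using (6), a step of $U$ changes $f$ with probability $O(q\eta)$.

*The unsatisfiable case.* Let $F$ be the indicator of a measurable set that $U$ cuts with probability at most $K\eta$. To prove rigidity, it suffices to show that $A$ cuts it with probability $O(1/K)$. Conditional on moves (a), (b), (c) and (d), the set is cut with probability at most
$$4K\eta,\qquad4K\rho,\qquad4KL^{-1/3},\qquad4KL^{-1/3}\tag{8}$$
respectively. Define
$$G_w(g)=\mathbb E_\zeta\,F\big(w,\sqrt{1-\rho^2}\,g+\rho\zeta\big).$$
Then $\mathbb E|F-G|\le4K\rho$.

Gaussian integration by parts and Bessel's inequality bound $|\nabla G_w(g)|^2$ by $\rho^{-2}$ times the corresponding Gaussian average of $F^2$. The same holds for differences of two such functions. Hence
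$$|\nabla G_w|\le\rho^{-1},\qquad\mathbb E|\nabla G_w-\nabla G_{w'}|^2\le4\rho^{-2}KL^{-1/3}.\tag{9}$$
A second integration by parts shows that the Hessian of $G_w$ has operator norm $O(\rho^{-2})$.

Define $\mu_{w,g}(z^\alpha)=\nabla_\alpha G_w(g)/\omega_\alpha\in\mathbb R^2$. Then $|\mu_{w,g}|$ is the length of the gradient of $G_w$ in the main coordinates.

Let $(g,g')$ be move (a) for given $w$ and $\Pi$. It is a centered Gaussian pair, so combining it with an independent copy, with coefficients $\sqrt{1-\rho^2}$ and $\rho$, preserves its law. By Jensen's inequality and (8),
$$\mathbb E|G_w(g')-G_w(g)|\le4K\eta.$$
Taylor's theorem gives
$$G_w(g')-G_w(g)=\eta\,\langle\zeta,\mu_{w,g}(\Pi)\rangle+\text{error},$$
where the error has mean absolute value $O(\eta^2\Gamma^2/\rho^2)=O(\eta)$. Since $\zeta$ is independent of $w$, $g$ and $\Pi$, it follows that $\mathbb E|\mu_{w,g}(\Pi)|=O(K)$.

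Apply Lemma 8 for each fixed $g$, and average. By (9) and $(CD)^r=2^{O(k\log k)}$,
$$\mathbb E|\mu_{w,g}|\le O(1/K)+2^{O(k\log k)}L^{-1/6}=O(1/K).$$

The Gaussian $L_1$ Poincaré inequality states that $\mathbb E|G-\mathbb EG|\le\sqrt{\pi/2}\;\mathbb E|\nabla G|$ [Pis86]. So averaging $G$ over the main coordinates changes it by $O(1/K)$ in $L_1$. Averaging over the other coordinates changes it by at most $4KL^{-1/3}$, by (8), because this averaging commutes with the smoothing. Thus $F$ is within $O(1/K)$ in $L_1$ of a function of $w$ alone. A step of $A$ preserves $w$ and the measure, so it changes $F$ with probability $O(1/K)$.

*Discretization.* Round each real coordinate of $g$ to a multiple of $\eta/d$, and truncate it to $[-d/\eta,d/\eta]$. Push the measure, $U$ and $A$ forward to this finite set $V$, which has the stated size. Rigidity is inherited.

Truncation occurs with probability $O(\eta)$. Otherwise rounding moves $\sum_\alpha g_\alpha\Phi_{w,\alpha}$ by $O(\eta)$. So it changes $f$ with probability $O(q\eta)$, and the satisfiable case is preserved. □

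**Proof of Theorem 2:** Let $k$ be the largest multiple of 4 not exceeding $(\ln\ln N)^{1/64}$. Apply Theorem 1 to the system of Lemma 9, with $\ell=K^{-3/4}/\eta$. Then $\ln\ell=O(k^9)$, so
$$\ln\Lambda=O(k^{63})=o(\ln\ln N),\qquad\Xi=O(k^{64}),\qquad\ln n\le(\ln N)^{1+o(1)}.$$
We have $\ell\varepsilon=O(K^{-1/4})$ and $\ell s=K^{1/4}$. Both errors in Theorem 1 are therefore $O(m^2k^{64}2^{-k/4})$, which is $o(\delta)$. Because of the tags, tuples with a repeated vertex have weight at most $m^2/\ell=o(\delta)$. We discard them and renormalize.

It remains to compute the weights. The tuple distribution is a composition of $O(m\Lambda)$ steps of $\pi$, $U$ and $A$. It suffices to know their tables to total variation error $o(\delta/\Lambda)$.

Each table entry is a sum, over windows and test polynomials, of Gaussian integrals in $O(d)$ dimensions. There are $\exp((\ln N)^{1+o(1)})$ summands. Every coordinate being rounded is standard normal, so it is unlikely to lie near a rounding boundary. Riemann sums thus give the required accuracy in time $(|V|\Lambda/\eta)^{O(d)}$ per summand. The total running time is $\exp((\ln N)^{1+o(1)})$. □

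## 5 Discussion

Newman's relaxation uses cuts to bound the value of an ordering. Theorem 1 uses the same relationship to transfer hardness. A multiplicative gap between cuts, even at a very small absolute cost, becomes a gap between almost all of the edges and almost half of them. Under the assumption $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{O(\log N)})$, it follows that no polynomial-time computable upper bound on the optimum is always smaller than $2-6\exp(-(\ln\ln n)^{1/65})$ times that optimum.

We did not try to optimize the exponent $1/65$. Our reduction is not polynomial, and because of the term $\ln\ln|V|$ in Theorem 1 it does not reprove NP-hardness for constant $\delta$.

We also do not determine whether the true advantage is an inverse power of $\log n$. Two steps of the proof are quasi-polynomial: the dimension $d$ in Lemma 9, as a function of the gap, and the length $\Lambda$ in Theorem 1, as a function of $\ell$. To rule out the factor $1/2+(\log n)^{-c}$ by this method, one would want polynomial bounds in both places.
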